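# Certified Wasserstein Motifs: Stationary Network Alignments from Õ(δ^(−7/5)) Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of stationary points of the Wasserstein Motifs objective, a nonconvex quadratic function on a polytope of partial transport plans. The convergence theorem that accompanies this model gives no rate and assumes that an accumulated Bregman asymmetry is bounded. We show that its conclusion can fail even when the assumption holds, and we prove an unconditional, quantitative replacement. For networks with $m$ and $n$ nodes, a randomized single-loop method built from row and column scalings returns an exactly feasible alignment, with a certificate that its Frank–Wolfe gap is at most $\delta$. In expectation it uses $\tilde O(\delta^{-7/5})$ gradient evaluations and $\tilde O(mn\,\delta^{-2})$ further operations, where only logarithms of the network size and accuracy are hidden. The standard Frank–Wolfe bound is $O(\delta^{-2})$ gradient evaluations, each followed by an exact transport solve. With a refinement step, the whole output sequence converges to an exact stationary point, eventually at a linear rate, without any nondegeneracy condition. The results hold for every quadratic objective and cover the partial, fused and balanced Gromov–Wasserstein problems.

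## 1 Introduction

A food web records which species feed on which. Aligning two food webs means finding species that occupy comparable positions in them. Since several species may share a role, many-to-many correspondences are more informative than matchings. The paper *Wasserstein Motifs* (henceforth WM) models such a correspondence as a partial transport plan that minimizes a quadratic cost built from motif profiles and adjacency matrices. Its main theorem states that a variant of the KL Bregman alternating projected gradient method (KL-BAPG) converges to a first-order stationary point, provided that the accumulative asymmetrical error (AAE) of the iterates is bounded.

KL-BAPG and the AAE condition come from Li et al. (2023), who study the Gromov–Wasserstein (GW) problem and point out that a fixed step leaves a feasibility gap. Zhang & Uribe (2026) remove this gap and the AAE condition by decreasing the steps adaptively. They obtain an $O(1/\log K)$ bound on a weighted squared residual after $K$ iterations, and a stationary accumulation point under a support condition. Liang & Yang (2026) prove whole-sequence convergence of a projected gradient method with an inner projection solver.

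The best published dimension-free bound that we know for these problems is that of the Frank–Wolfe method (Lacoste-Julien, 2016), which Chapel et al. (2020) and Bai et al. (2024) apply to partial GW. It reaches gap $\delta$ with $O(\delta^{-2})$ gradients and as many exact transport solves. The interior-point method of Ye (1998) depends almost linearly on $1/\delta$, but it works with the explicit Hessian and has polynomial factors in the dimension. The first-order exponents $7/4$ and $5/3$ of Carmon et al. (2017) concern unconstrained problems. Finding an exact KKT point of a general quadratic program is CLS-complete (Fearnley et al., 2025).

Our method builds on two lines of work. The first converts regret bounds into nonconvex stationarity bounds (Cutkosky et al., 2023), with later versions that use discounting (Ahn & Cutkosky, 2024), a learned Hessian (Jiang et al., 2024) or constraints (Buzaglo & Kornowski, 2026). The second reduces the number of matrix–vector products needed to solve zero-sum games (Karmarkar et al., 2025; 2026). From it we take the Frobenius bound on a locally rescaled matrix, the use of low-rank models, and the combination of a dyadic decomposition with proximal terms at several time scales. Those game results, like that of Ouyang (2026) for quadratics on the $\ell_1$ ball, rely on convexity. Here the objective is indefinite, and projection onto the feasible set has no closed form.

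*This paper contributes the following:*

1. *A counterexample:* For every step size, the iteration of WM can satisfy the AAE assumption and converge to an infeasible matrix.
2. *A faster rate without assumptions:* We compute a feasible alignment with certified gap $\delta$ from $\tilde O(\delta^{-7/5})$ gradient evaluations, using only closed-form updates.
3. *Convergence to an exact stationary point:* A staged version keeps this bound at every accuracy, and its outputs converge on every instance.
4. *Extensions:* The guarantees carry over to equality marginals, and a sampled variant runs in time $\tilde O(mn\,\delta^{-3})$ without matrix products.

**Notations:** The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise, as are products $\odot$, quotients, powers, $\exp$, $\log$, positive parts and clipping. For matrices $X,Y$, the operator $X\otimes Y$ maps $V$ to $\langle Y,V\rangle X$. The Frobenius norm of a linear operator on $\mathbb R^{m\times n}$ is $\|\cdot\|_F$. We write $D(X,Y)=\sum_{ij}\big(X_{ij}\log(X_{ij}/Y_{ij})-X_{ij}+Y_{ij}\big)$ and use two elementary facts:

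- **(D1)** $D(X,Y)\ge\|\sqrt X-\sqrt Y\|_2^2$.
- **(D2)** For convex weights $w_r$, the function $\sum_rw_rD(\cdot,W_r)$ equals $D(\cdot,\prod_rW_r^{w_r})$ plus a nonnegative constant.

They follow from $\log x\le x-1$ and the AM–GM inequality. Operation counts refer to real arithmetic with unit-cost $\exp$ and $\log$.

## 2 Stationary Non-Deterministic Alignments

Let two networks have adjacency matrices $A_1\in\mathbb R^{m\times m}$ and $A_2\in\mathbb R^{n\times n}$, and positive node measures $\mu,\nu$ of total mass at most one. (The algorithm of WM normalizes both to mass one.) Given a cost matrix $C$, $\alpha\in[0,1]$ and $\epsilon>0$, put $C_\epsilon=C-\epsilon1_m1_n^\top$. The alignment problem of WM is

$$\min_{T\in\mathcal T}\ g(T)=\alpha\langle T,A_1(T\odot C_\epsilon)A_2\rangle+(1-\alpha)\langle T,C_\epsilon\rangle,\qquad\mathcal T=\mathcal C_1\cap\mathcal C_2,\tag{1}$$

where $\mathcal C_1=\{T\ge0:T1_n\le\mu\}$ and $\mathcal C_2=\{T\ge0:T^\top1_m\le\nu\}$. The KL projections $P_{\mathcal C_1}$ and $P_{\mathcal C_2}$ scale down the rows, respectively the columns, that exceed their capacities. Transposing if necessary, we assume $n\le m$, and we set $\Lambda=1+\log n$.

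Our main theorem uses only that $g$ is quadratic. Let $H$ be its Hessian, take $g(0)=0$, and let $L>0$ satisfy

$$\|HV\|_\infty\le L\|V\|_1\ \text{ for all }V,\qquad\|\nabla g(T)\|_\infty\le L\ \text{ whenever }\|T\|_1\le1.\tag{2}$$

For (1) one may take any $L\ge(2\alpha\|A_1\|_\infty\|A_2\|_\infty+1-\alpha)\|C_\epsilon\|_\infty$, a bound that does not grow with the networks. A *gradient evaluation* computes $\nabla g(V)$ at one matrix $V$, which also gives $HV=\nabla g(V)-\nabla g(0)$. For dense networks it costs $O(mn(m+n))$ operations by ordinary matrix multiplication, whereas a scaling costs $O(mn)$.

We measure stationarity by the Frank–Wolfe gap

$$\operatorname{Gap}(T)=\max_{Y\in\mathcal T}\langle\nabla g(T),T-Y\rangle .$$

A point $T\in\mathcal T$ is first-order stationary exactly when $\operatorname{Gap}(T)=0$. For $\lambda\in\mathbb R^n_+$ define the *certificate*

$$\begin{aligned}\Gamma(T,\lambda)&=\max_{Y\in\mathcal C_1}\big\{\langle\nabla g(T),T-Y\rangle-\langle\lambda,Y^\top1_m-\nu\rangle\big\}\\&=\langle\nabla g(T),T\rangle+\langle\lambda,\nu\rangle+\sum_i\mu_i\max_j\big(-\nabla g(T)_{ij}-\lambda_j\big)_+ .\end{aligned}\tag{3}$$

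It is computable from one gradient, and $0\le\operatorname{Gap}(T)\le\Gamma(T,\lambda)$ for $T\in\mathcal T$.

WM alternates $\hat T^{(k)}=P_{\mathcal C_1}(T^{(k-1)}\odot e^{-\gamma Q})$ and $T^{(k)}=P_{\mathcal C_2}(\hat T^{(k)}\odot e^{-\gamma Q'})$ from the uniform matrix. Here $Q,Q'$ are partial gradients of a split objective, and both equal $C_\epsilon/2$ when $\alpha=0$. The AAE assumption is $\sum_k\big(D(\hat T^{(k)},T^{(k)})-D(T^{(k)},\hat T^{(k)})\big)<\infty$. Verifying it would not be enough to obtain stationarity.

**Proposition 1.** *For every $\gamma>0$ there is an instance of (1) with $m=n=2$ on which the AAE assumption holds, while $\hat T^{(k)}$ and $T^{(k)}$ both converge to matrices outside $\mathcal T$.*

Thus Theorem 1 of WM does not hold as stated, and the iteration has to be changed.

### 2.1 Computation of Approximately Stationary Alignments

We describe the method for $L=1$; in general, divide $g$ and $\delta$ by $L$. For $\delta\in(0,1]$, let $N$ be the least power of two with $N\ge280\Lambda/\delta$. Let $b$ be the largest power of two with $b^5\le N^2/(\delta\log_2^4N)$, so that $1\le b\le N/4$. Set

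$$K=N\lceil12/\delta\rceil,\quad\rho=\frac2N,\quad J=1+\log_2\frac Nb,\quad N_\ell=2^\ell b\ \ (0\le\ell<J),\quad\eta=14+\sum_\ell\frac1{JN_\ell}.$$

Start from $Y_0=W_0=W_0^\ell=\mu1_n^\top/n$, $\lambda_0=0$ and $U_0=V_0=0$. Given an estimate $G_k$ of the gradient at $Z_k=(U_{k-1}+V_{k-1})/2$, iteration $k$ performs

$$\begin{aligned}
Y_k&=P_{\mathcal C_1}\Big(\exp\Big(\frac1\eta\Big[14\log W_{k-1}+\sum_\ell\frac{\log W^\ell_{k-1}}{JN_\ell}-G_k-1_m\lambda_{k-1}^\top\Big]\Big)\Big),\\
\lambda_k&=\operatorname{clip}_{[0,6]}\big(\lambda_{k-1}+Y_k^\top1_m/\nu-1_n\big),\\
W_k&=\hat W_k^{1-\rho}\odot Y_0^\rho,\qquad\text{where }\hat W_k=Y_k\operatorname{diag}\big(e^{(\lambda_{k-1}-\lambda_k)/14}\big),\\
W_k^\ell&=\big((W^\ell_{k-1})^{1-1/N_\ell}\odot Y_k^{1/N_\ell}\big)^{1-\rho}\odot Y_0^\rho,
\end{aligned}\tag{4}$$

where the superscript $\ell$ is an index. It then averages twice:

$$V_k=\Big(1-\frac1N\Big)V_{k-1}+\frac{Y_k}N,\qquad U_k=\Big(1-\frac1N\Big)U_{k-1}+\frac{V_{k-1}}N,\qquad T_k=P_{\mathcal C_2}(U_k).\tag{5}$$

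All of $Y_k,V_k,U_k,Z_k$ lie in $\mathcal C_1$, so $T_k\in\mathcal T$. For any sequence $(x_k)$ we write

$$\bar x_k=\sum_{j=1}^k\rho(1-\rho)^{k-j}x_j .$$

The multiplier paired with $T_k$ is $\bar\lambda_k$.

The row and column steps in (4) resemble the warm-started scalings of Xie et al. (2020). Dual clipping is used for linear transport by Li et al. (2025), and rounding by rescaling by Altschuler et al. (2017).

Most iterations evaluate no gradient. Time is divided into blocks of $b$ iterations, and within a block $G_k$ is predicted from a few stored gradients and a learned low-rank model of $H$. The mean prediction error of a block is added back during the next block. Stored gradients are also refreshed at *checkpoints*, which occur when $Y_k$ has moved too far. The matrices $W_k^\ell$ damp this movement at every time scale from $b$ to $N$, so that the model remains useful across blocks. Algorithm 1 in Appendix A.2 gives the details.

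### 2.2 Convergence to an Exactly Stationary Alignment

Algorithm 2 in Appendix A.2 works in stages $s=0,1,\dots$ with tolerances $2^{-s}L$. Each stage first tries to refine the previous output by descending a residual of the KKT system. It calls Algorithm 1 only if the refined certificate misses the tolerance. Our main result is the following.

**Theorem 1.** *Let $g$ be the objective in (1), or any other quadratic function satisfying (2).*

*(i) Let $0<\delta\le L$ and $\theta=L/\delta$. Algorithm 1 stops almost surely and returns $T\in\mathcal T$ and $\lambda\ge0$ with $\operatorname{Gap}(T)\le\Gamma(T,\lambda)\le\delta$. In expectation it uses*

$$O\big(\Lambda^{3/5}\,\theta^{7/5}\log^{4/5}(2\Lambda\theta)\big)\ \text{ gradient evaluations}$$

*and $O\big(mn\,\Lambda\,\theta^2\log^{3/2}(2\Lambda\theta)\big)$ further operations. The implied constants are absolute.*

*(ii) Almost surely, the outputs $T^{[s]}\in\mathcal T$ of Algorithm 2 satisfy $\operatorname{Gap}(T^{[s]})\le2^{-s}L$ for all $s$ and converge to a first-order stationary point $T^\star$ of $g$ on $\mathcal T$. The expected cost of stages $0,\dots,s$ obeys the bounds in (i) with $\theta=2^s$. There are constants $s_0,c_1,c_2>0$, depending only on the instance, such that every stage $s\ge s_0$ uses $O(2^s)$ gradient evaluations and*

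$$\|T^{[s]}-T^\star\|_1\le c_1e^{-c_22^s}.$$

**Remark 2.1.** Up to logarithms, blocks cost $\delta^{-2}/b$ gradient evaluations and checkpoints cost $\delta b^4$. These balance at $b\approx\delta^{-3/5}$. The learned model is what permits blocks this long. Without it, our estimates would require $b\lesssim\delta^{-1/2}$ and give only the exponent $3/2$.

## 3 Balanced Marginals and Sampled Gradients

Partial GW with a mass penalty is a quadratic problem on $\mathcal T$, so Theorem 1 applies to it directly. The GW and fused GW problems have equality marginals and are covered by the next statement.

**Corollary 1.** *If $\mu$ and $\nu$ are probability vectors, the guarantees of Theorem 1 can be achieved with $\mathcal T$ replaced by $\{T\ge0:T1_n=\mu,\ T^\top1_m=\nu\}$, and with the gap taken over this set.*

For very large networks and moderate accuracy, sampling removes the matrix products altogether.

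**Corollary 2.** *For problem (1) and $0<\delta\le L$, a random $T\in\mathcal T$ with $\mathbb E\operatorname{Gap}(T)\le\delta$ can be computed in $O\big(mn\log(2mn)(L/\delta)^3\big)$ operations in total.*

## 4 Conclusions and Future Work

Stationary Wasserstein Motifs alignments can be computed by closed-form scalings, with exact feasibility, a checkable certificate and no assumption on the trajectory. An expected budget of $q$ gradient evaluations gives gap $\tilde O(q^{-5/7})$, and the staged outputs converge to a single stationary point.

We do not know whether the exponent $7/5$ is optimal, or whether a deterministic method attains it. The constants in our analysis are large, and we have not tested the method numerically. The eventual linear rate depends on the instance, and the limit need not be a local minimizer.

## A Appendix

### A.1 Table of Comparison

| Method | Extra assumption | Subproblem | Guarantee |
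|---|---|---|---|
| Li et al. (2023) | bounded AAE | scalings | accumulation points are fixed points of a relaxation |
| WM | bounded AAE | scalings | limit can be infeasible (Proposition 1) |
| Zhang & Uribe (2026) | support condition | scalings, backtracking | a stationary accumulation point |
| Liang & Yang (2026) | none | inexact projection | convergence to a stationary point |
| Frank–Wolfe | none | exact transport | gap $\delta$ from $O(\delta^{-2})$ gradients |
| Theorem 1 | none | scalings | gap $\delta$ from $\tilde O(\delta^{-7/5})$ expected gradients, and convergence to a stationary point |

### A.2 Algorithm Analysis and Details

Throughout the appendices $L=1$.

**Gradient estimates.** Put $Y_k=Y_0$ for $k\le0$ and $y_k=\sqrt{Y_k}$, so that $y_k>0$ and $\|y_k\|_2\le1$. Let $B_t=\{(t-1)b+1,\dots,tb\}$ and

$$\zeta=\frac{10^{-4}}{bJ^{3/2}},\qquad\kappa=\frac{\zeta^2N^2}b,\qquad p=\lceil\zeta N\rceil .$$

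Block $t$ uses the reference matrix $a_t=\frac1b\sum_{j\in B_{t-1}}y_j$. For $j\in B_t$ write $v_j=y_j-a_t$. For a matrix $a$, define the rescaled Hessian by $H_aS=a\odot H(a\odot S)$.

Unrolling (5) gives $Z_k=\sum_{j=1}^{k-1}\omega_{k-j}Y_j$, where

$$\omega_r=\frac1{2N}\Big(1-\frac1N\Big)^{r-1}\Big(1+\frac{r-1}{N-1}\Big),\qquad0\le\omega_r\le\frac1{2N},\qquad\sum_r\omega_r\le1 .\tag{6}$$

For $k\in B_t$, let $\tau\le k$ be the latest checkpoint, and set

$$Z_k^\circ=Z_k-\sum_{j=\tau}^{k-1}\omega_{k-j}(Y_j-a_t^2),\qquad S_k=2\sum_{j=\tau}^{p\lfloor(k-1)/p\rfloor}\omega_{k-j}v_j ,$$

with empty sums equal to zero. The matrix $Z_k^\circ$ is what (5) would produce if $Y_\tau,\dots,Y_{k-1}$ were replaced by $a_t^2$. It is therefore a known convex combination of $U_{\tau-1}$, $V_{\tau-1}$ and $a_t^2$. Since $\nabla g$ is affine, $\nabla g(Z_k^\circ)$ is the same combination of their gradients. The prediction is

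$$\hat G_k=\nabla g(Z_k^\circ)+\operatorname{clip}_{[-\zeta,\zeta]}\big((M_tS_k)/a_t\big).\tag{7}$$

To define the model $M_t$, partition $\{1,\dots,K/b\}$ into consecutive groups of size $2^\ell$, for each $0\le\ell<J$. Call these groups *dyadic intervals of level $\ell$*. Let $\chi(t,t')$ count the dyadic intervals containing both $t$ and $t'$. Then

$$M_t=\frac1{J\zeta^2}\sum_{t'<t}\chi(t,t')\,E_{t'}\otimes S_{k_{t'}},\tag{8}$$

where $k_t$ and $E_t$ are defined below. Fewer than $N/b$ terms of this sum are nonzero, and $M_t$ is stored in factored form.

**Algorithm 1: Damped scaling with learned gradients**

1. Initialize as in Section 2.1 and set $F_0=0$. Independently draw $k^*$ uniformly from $\{1,\dots,K\}$ and $k_t$ uniformly from $B_t$ for each $t$.
2. For $t=1,\dots,K/b$:
   - Evaluate $\nabla g(a_t^2)$.
   - For each $k\in B_t$ in increasing order:
     - If $k=\min B_t$ or $\sum_{j=\tau}^{k-1}\|v_j\|_2^2>\kappa$, make a checkpoint: set $\tau\leftarrow k$ and evaluate $\nabla g(U_{k-1})$ and $\nabla g(V_{k-1})$.
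     - Set $G_k=\hat G_k+F_{t-1}$ and perform (4) and (5).
   - With two more gradient evaluations, compute
   $$F_t=\nabla g\Big(\frac1b\sum_{k\in B_t}Z_k\Big)-\frac1b\sum_{k\in B_t}\hat G_k,\qquad E_t=(H_{a_t}-M_t)S_{k_t}.$$
3. If $\Gamma(T_{k^*},\bar\lambda_{k^*})\le\delta$, return this pair. Otherwise go to step 1.

**Refinement.** Let $d=mn+m+n$. For $x=(T,u,\lambda)\in\mathbb R^d$ put

$$\mathcal F(x)=\big(\nabla g(T)+u1_n^\top+1_m\lambda^\top,\ \ \mu-T1_n,\ \ \nu-T^\top1_m\big).$$

The KKT conditions are $x\ge0$, $\mathcal F(x)\ge0$ and $\langle x,\mathcal F(x)\rangle=0$. For $I\subseteq\{1,\dots,d\}$ let

$$\mathcal K_I=\{(x,w)\ge0:x_I=0,\ w_{I^c}=0\},\qquad\phi_I(x)=\tfrac12\operatorname{dist}\big((x,\mathcal F(x)),\mathcal K_I\big)^2,\qquad\phi=\min_I\phi_I .$$

Coordinatewise comparison shows that the minimum is attained at $I(x)=\{i:x_i\le\mathcal F_i(x)\}$. A *refinement step* is

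$$x^+=x-\nabla\phi_{I(x)}(x)/(1+d^2).$$

It costs two gradient evaluations and $O(mn)$ operations. Methods of this kind for complementarity problems are studied by Alcantara & Lee (2022).

**Algorithm 2: Staged alignment**

Obtain $(T^{[0]},\lambda^{[0]})$ from Algorithm 1 with $\delta=1$. For $s=1,2,\dots$:

1. With $(T,\lambda)=(T^{[s-1]},\lambda^{[s-1]})$, form $x^0=(T,u,\lambda)$, where $u_i=\max_j(-\nabla g(T)_{ij}-\lambda_j)_+$.
2. Take $2^s$ refinement steps from $x^0$, and apply the map $\operatorname{rd}(T,u,\lambda)=\big(P_{\mathcal C_2}P_{\mathcal C_1}(T_+),\lambda_+\big)$ to the result.
3. If this pair has certificate at most $2^{-s}$, accept it as $(T^{[s]},\lambda^{[s]})$. Otherwise use the output of Algorithm 1 with $\delta=2^{-s}$.

## B Proof of Claims

### B.1 Proof of Theorem 1

Lemmas 1–3 are deterministic. They hold for arbitrary matrices $G_k$ and any power of two $b\le N$.

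Define functions $P_k^\ell=D(\cdot,Y_0)$ for $k\le0$, and for $k\ge1$

$$\hat P_k^\ell=\Big(1-\frac1{N_\ell}\Big)P^\ell_{k-1}+\frac{D(\cdot,Y_k)}{N_\ell},\qquad P_k^\ell=(1-\rho)\hat P_k^\ell+\rho D(\cdot,Y_0).\tag{9}$$

By (D2), $P_k^\ell$ differs from $D(\cdot,W_k^\ell)$ by a constant. Put

$$\sigma_k=\sum_\ell\frac{P^\ell_{k-1}(Y_k)}{JN_\ell},\qquad x_k=\langle G_k,Y_k\rangle+\sigma_k .$$

**Lemma 1** (Discounted regret). *For all $k\ge1$, $Y\in\mathcal C_1$ and $\xi\in[0,3]^n$,*

$$\bar x_k-\langle\bar G_k,Y\rangle+\langle\xi,\bar Y_k^\top1_m-\nu\rangle-\langle\bar\lambda_k,Y^\top1_m-\nu\rangle\le33\rho\Lambda .$$

*Proof.* The matrix $Y_k$ minimizes over $\mathcal C_1$ the function

$$\langle G_k+1_m\lambda_{k-1}^\top,\cdot\rangle+14D(\cdot,W_{k-1})+\sum_\ell\frac{P^\ell_{k-1}}{JN_\ell}.$$

This function is $\eta$ times the negative entropy plus an affine function. Its value at $Y$ therefore exceeds its value at $Y_k$ by at least $\eta D(Y,Y_k)$. Dropping $14D(Y_k,W_{k-1})\ge0$ and using (9), we get

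$$\langle G_k+1_m\lambda_{k-1}^\top,Y_k-Y\rangle+\sigma_k\le14\big[D(Y,W_{k-1})-D(Y,Y_k)\big]+\frac1J\sum_\ell\big[P^\ell_{k-1}(Y)-\hat P^\ell_k(Y)\big].\tag{10}$$

Let $\Delta=\lambda_k-\lambda_{k-1}$, $z=Y_k^\top1_m/\nu$ and $\psi(u)=e^{-u}-1+u$. The definition of $\hat W_k$ gives the identity

$$\langle1_m\Delta^\top,Y_k-Y\rangle=14\big[D(Y,Y_k)-D(Y,\hat W_k)\big]+14\langle\nu,z\odot\psi(\Delta/14)\rangle .\tag{11}$$

Fix one column and suppress its index. Let $o=z-1-\Delta$ be the amount removed by clipping. If $o>0$ then $\lambda_k=6$, and if $o<0$ then $\lambda_k=0$. In all cases $(\xi-\lambda_k)o\le-3o_+$. Moreover $|\Delta|\le6$, $z\le7+o_+$, and $\psi(u)\le u^2$ for $|u|\le1$. Hence

$$14z\,\psi(\Delta/14)\le z\Delta^2/14\le\Delta^2/2+3o_+ .$$

It follows that

$$(\xi-\lambda_k)(z-1)+14z\,\psi(\Delta/14)\le(\xi-\lambda_k)\Delta+\frac{\Delta^2}2=\frac{(\xi-\lambda_{k-1})^2-(\xi-\lambda_k)^2}2 .\tag{12}$$

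Define

$$\Phi_k=14D(Y,W_k)+\frac1J\sum_\ell P_k^\ell(Y)+\frac12\langle\nu,(\xi-\lambda_k)^2\rangle ,$$

and define $\hat\Phi_k\ge0$ in the same way from $\hat W_k$ and $\hat P_k^\ell$. Adding (10), (11) and the $\nu$-weighted sum of (12) gives

$$x_k-\langle G_k,Y\rangle+\langle\xi,Y_k^\top1_m-\nu\rangle-\langle\lambda_k,Y^\top1_m-\nu\rangle\le\Phi_{k-1}-\hat\Phi_k .\tag{13}$$

Since $Y\le nY_0$, we have $D(Y,Y_0)\le\Lambda$. The last term of $\Phi_k$ is at most $18$. Setting $\hat\Phi_0=33\Lambda$, we obtain from (D2) and (9) that $\Phi_k\le(1-\rho)\hat\Phi_k+33\rho\Lambda$ for all $k\ge0$. The discounted average of the right side of (13) thus telescopes to at most $33\rho\Lambda$. On the left side, the weights sum to at most one and $\langle\xi,\nu\rangle\ge0$. This proves the claim. $\square$

Write $\operatorname{viol}(Y)=\|(Y^\top1_m-\nu)_+\|_1$. Sums over $k$ run from $1$ to $K$ unless stated otherwise.

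**Lemma 2** (Double averaging). *We have $U_k=\bar Z_k$, and*

$$\sum_k\big[\langle\nabla g(U_k),U_k\rangle-\langle\nabla g(Z_k),Y_k\rangle\big]\le\frac{9N}4+1+\frac{2K}N,\qquad\sum_k\operatorname{viol}(U_k)\le\sum_k\operatorname{viol}(\bar Y_k).$$

*Proof.* From (5),

$$Z_{k+1}-Z_k=\frac{Y_k-U_{k-1}}{2N},\qquad U_k-U_{k-1}=\rho(Z_k-U_{k-1}).$$

The second relation gives $U_k=\bar Z_k$. Let $q(V)=\frac12\langle HV,V\rangle$, so that $|q(V)|\le\frac12\|V\|_1^2$. Note that $\|Y_k-U_{k-1}\|_1\le2$ and $\|Z_k-U_{k-1}\|_1\le1$. Expanding $g(Z_{k+1})$ around $Z_k$, and $q(U_k)$ around $U_{k-1}$, gives

$$\begin{aligned}\langle\nabla g(Z_k),U_{k-1}-Y_k\rangle&\le2N\big[g(Z_k)-g(Z_{k+1})\big]+\frac1N,\\\langle\nabla g(U_{k-1})-\nabla g(Z_k),U_{k-1}\rangle&\le\frac N2\big[q(U_{k-1})-q(U_k)\big]+\frac1N .\end{aligned}$$

Add these and sum over $k$. We have $Z_1=U_0=0$, and on $\mathcal C_1$ we have $g\ge-1$ and $q\ge-\frac12$. Shifting the index from $U_{k-1}$ to $U_k$ adds $\langle\nabla g(U_K),U_K\rangle\le1$. This proves the first inequality.

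For the second, suppose that $X_0=0$ and $X_k=(1-\frac1N)X_{k-1}+\frac1NX'_k$. Since $\operatorname{viol}$ is convex, nonnegative and zero at $0$, summation gives $\sum_k\operatorname{viol}(X_k)\le\sum_k\operatorname{viol}(X'_k)$. This applies to $X_k=U_k$ with $X'_k=V_{k-1}$. Because $\rho=2/N$, it also applies to $X_k=2V_k-\bar Y_k$ with $X'_k=\bar Y_{k-1}$. Finally $V_k$ is the midpoint of $2V_k-\bar Y_k$ and $\bar Y_k$, so

$$\sum_k\operatorname{viol}(U_k)\le\sum_k\operatorname{viol}(V_k)\le\sum_k\operatorname{viol}(\bar Y_k).\qquad\square$$

Define the gradient errors $d_k=\nabla g(Z_k)-G_k$, their accumulated effect $\mathcal E$, and the movement $\mathcal M$ by

$$\mathcal E=\sum_k\big(\langle d_k,Y_k\rangle+\|\bar d_k\|_\infty\big),\qquad\mathcal M=\sum_{\ell=0}^{J-1}\frac1{N_\ell^2}\sum_{k=1}^K\sum_{r=1}^{N_\ell}\|y_k-y_{k-r}\|_2^2 .$$

**Lemma 3** (Certificates and movement). *We have*

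$$\sum_k\Gamma(T_k,\bar\lambda_k)+\frac{\mathcal M}{30J}\le3N+\frac{68\Lambda K}N+\mathcal E .$$

*Proof.* For $T,U,Y\in\mathcal C_1$, (2) gives

$$\langle\nabla g(T),T-Y\rangle-\langle\nabla g(U),U-Y\rangle=\langle\nabla g(T),T-U\rangle+\langle H(T-U),U-Y\rangle\le3\|T-U\|_1 .\tag{14}$$

Since $\|T_k-U_k\|_1=\operatorname{viol}(U_k)$, this yields $\Gamma(T_k,\bar\lambda_k)\le\Gamma(U_k,\bar\lambda_k)+3\operatorname{viol}(U_k)$.

From $U_k=\bar Z_k$ we get $\nabla g(U_k)=\bar G_k+\bar d_k+(1-\rho)^k\nabla g(0)$. Maximizing over $Y$ and $\xi$ in Lemma 1 therefore gives

$$\Gamma(U_k,\bar\lambda_k)+3\operatorname{viol}(\bar Y_k)\le\langle\nabla g(U_k),U_k\rangle-\bar x_k+33\rho\Lambda+\|\bar d_k\|_\infty+(1-\rho)^k .$$

Lemma 1 with $Y=0$ and $\xi=0$ shows that $\bar x_K\le33\rho\Lambda$. Hence

$$\sum_k\bar x_k=\sum_kx_k-\frac{1-\rho}\rho\,\bar x_K\ge\sum_kx_k-33\Lambda .$$

Sum over $k$, substitute $x_k=\langle\nabla g(Z_k)-d_k,Y_k\rangle+\sigma_k$, and apply Lemma 2. We obtain

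$$\sum_k\big(\Gamma(T_k,\bar\lambda_k)+\sigma_k\big)\le\frac{9N}4+1+\frac{2K}N+33\Lambda+\frac{66\Lambda K}N+\frac N2+\mathcal E\le3N+\frac{68\Lambda K}N+\mathcal E .$$

It remains to bound $\sigma_k$ from below. Recursion (9) also holds for $k\le0$. Unrolling it shows that, for $1\le r\le N_\ell$, the function $P^\ell_{k-1}$ contains $D(\cdot,Y_{k-r})$ with weight

$$\frac{(1-\rho)^r(1-1/N_\ell)^{r-1}}{N_\ell}\ge\frac{(1-2/N)^N}{eN_\ell}\ge\frac1{30N_\ell}.$$

All other terms are nonnegative. By (D1), $\sum_k\sigma_k\ge\mathcal M/(30J)$. $\square$

*Proof of Theorem 1(i).* Consider one pass through steps 1–3 of Algorithm 1. Theorem 2 in Appendix C shows that $\mathbb E\mathcal E\le\mathbb E\mathcal M/(60J)+2K/N$. Since $\mathcal M$ is bounded, Lemma 3 gives

$$\mathbb E\sum_k\Gamma(T_k,\bar\lambda_k)+\frac{\mathbb E\mathcal M}{60J}\le3N+\frac{70\Lambda K}N\le\frac{K\delta}2 .\tag{15}$$

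Both terms on the left are nonnegative. By Markov's inequality the pass succeeds with probability at least $1/2$. Passes are independent, so the algorithm stops almost surely, and its expected cost is at most twice that of one pass. Since $K\delta\le13N$, (15) also gives $\mathbb E\mathcal M\le390JN$.

*Gradient evaluations.* Each block uses five, including those of its first checkpoint. Every further checkpoint uses two. Such a checkpoint is triggered by a set of indices $j$ with $\sum\|v_j\|_2^2>\kappa$, and these sets are disjoint. By (16) in Appendix C, $\sum_j\|v_j\|_2^2\le16b\mathcal M$. The expected number of evaluations is therefore

$$O\Big(\frac Kb+\frac{b\,\mathbb E\mathcal M}\kappa\Big)=O\Big(\frac N{\delta b}+\frac{J^4b^4}N\Big)=O\big(N^{3/5}\delta^{-4/5}\log^{4/5}N\big).$$

Here we used $J=O(\log N)$ and the choice of $b$. As $N=\Theta(\Lambda/\delta)$, this is the stated bound.

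*Other operations.* Apart from applying $M_t$, an iteration costs $O(Jmn)$. By (6), $S_k$ is a linear combination, with known coefficients, of

$$\sum_j(1-1/N)^{-j}v_j\qquad\text{and}\qquad\sum_jj\,(1-1/N)^{-j}v_j ,$$

taken over the index range in the definition of $S_k$. These two matrices are reset to zero at checkpoints and otherwise change only once every $p$ iterations. So $M_t$ is applied $O(K/p)$ times in total, at cost $O(mnN/b)$ each. Since $N/(bp)\le1/(b\zeta)=O(J^{3/2})$, a pass costs $O(mnKJ^{3/2})$ operations. This is the stated bound. $\square$

For part (ii) we use the theorem of Hoffman (1952): if a finite system of linear equations and inequalities is consistent, then the distance from any point to its solution set is at most a constant times the norm of that point's constraint violation.

**Lemma 4** (Local refinement). *There are $\phi_0,c_3,c_4>0$, depending only on the instance, with the following property. If $\phi(x^0)<\phi_0$, then the refinement iterates $x^r$ converge to a zero $x^\infty$ of $\phi$, and $\|x^r-x^\infty\|_2\le c_3e^{-c_4r}\sqrt{\phi(x^0)}$ for all $r\ge0$.*

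*Proof.* The Jacobian of $\mathcal F$ has entries in $[-1,1]$. Hence each $\phi_I$ is convex with $\beta$-Lipschitz gradient, where $\beta=1+d^2$. Let $\mathcal Z_I$ be its zero set.

If $\mathcal Z_I$ is empty, the graph of $\mathcal F$ and the cone $\mathcal K_I$ are disjoint polyhedra, so $\inf\phi_I>0$. Choose $\phi_0>0$ below these finitely many infima. For the remaining sets $I$, Hoffman's theorem gives a common $h\ge1$ with $\operatorname{dist}(x,\mathcal Z_I)^2\le h\,\phi_I(x)$. Convexity gives $\phi_I(x)\le\|\nabla\phi_I(x)\|_2\operatorname{dist}(x,\mathcal Z_I)$, and so $\|\nabla\phi_I(x)\|_2^2\ge\phi_I(x)/h$.

If $\phi(x)<\phi_0$, then $\mathcal Z_I\neq\emptyset$ for $I=I(x)$. The descent lemma yields

$$0\le\phi(x^+)\le\phi_I(x^+)\le\phi(x)-\frac{\|\nabla\phi_I(x)\|_2^2}{2\beta}\le\Big(1-\frac1{2\beta h}\Big)\phi(x).$$

The same chain shows that $\|x^+-x\|_2^2\le2\phi(x)/\beta$. Summing a geometric series completes the proof. $\square$

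*Proof of Theorem 1(ii).* Write $\Gamma_s=\Gamma(T^{[s]},\lambda^{[s]})$. By construction $T^{[s]}\in\mathcal T$ and $\Gamma_s\le2^{-s}$. The refinement in stage $s$ costs $O(2^s)$ gradient evaluations and $O(2^smn)$ other operations. Summing the bounds of part (i) over the stages proves the claim about cost.

For every $x=(T,u,\lambda)$,

$$\langle x,\mathcal F(x)\rangle=\langle\nabla g(T),T\rangle+\langle u,\mu\rangle+\langle\lambda,\nu\rangle .$$

The starting point $x^0$ of stage $s$ thus satisfies $x^0\ge0$, $\mathcal F(x^0)\ge0$ and $\langle x^0,\mathcal F(x^0)\rangle=\Gamma_{s-1}$. Consequently

$$\phi(x^0)=\tfrac12\sum_i\min\{x^0_i,\mathcal F_i(x^0)\}^2\le\tfrac12\Gamma_{s-1}\le2^{-s}.$$

So Lemma 4 applies for all $s$ beyond a deterministic threshold.

Let $(T,u,\lambda)$ be a zero of $\phi$. Then $T\in\mathcal T$, and (3) gives $0\le\Gamma(T,\lambda)\le\langle x,\mathcal F(x)\rangle=0$. If $\lambda_j>0$, column $j$ is full, so some $T_{ij}>0$ and $\lambda_j=-\nabla g(T)_{ij}-u_i\le1$. Likewise $u_i\le1$. The zero set of $\phi$ is therefore bounded.

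The map $\operatorname{rd}$ is Lipschitz, because it composes positive parts with radial retractions onto $\ell_1$ balls. Hence $\Gamma\circ\operatorname{rd}$ is Lipschitz on bounded sets, and it vanishes on the zero set of $\phi$. By Lemma 4, the refined pair of stage $s$ has certificate at most $c_5e^{-c_42^s}$, where $c_5$ depends only on the instance. This is at most $2^{-s}$ for all large $s$. From then on the refined pair is always accepted, and Algorithm 1 is never called.

For these stages $\Gamma_s\le c_5e^{-c_42^s}$. Since $\operatorname{rd}(x^0)=(T^{[s-1]},\lambda^{[s-1]})$, Lemma 4 also gives $\|T^{[s]}-T^{[s-1]}\|_1\le c_6\sqrt{\Gamma_{s-1}}$. Summing the tail shows that $T^{[s]}$ converges to some $T^\star\in\mathcal T$ at the stated rate. By continuity, $\operatorname{Gap}(T^\star)=0$. $\square$

### B.2 Proof of Proposition 1

Take $\alpha=0$, $\mu=\nu=(1/3,2/3)^\top$, and

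$$c=\frac{2\log4}\gamma,\qquad C=c\begin{pmatrix}0&1\\1&2\end{pmatrix},\qquad\epsilon=3c .$$

Each half-step multiplies entrywise by $e^{-\gamma C_\epsilon/2}=ww^\top$, where $w=(8,2)^\top$. Let $\mu'=(2/3,1/3)^\top$, so that $\mu\odot w=4\mu'$.

From the uniform matrix, the first product has row sums $(20,5)$. Hence $\hat T^{(1)}=\mu\,(4/5,1/5)$. The next product is $4\mu'\,(32/5,2/5)$. Both of its columns exceed capacity, so $T^{(1)}=\mu'\mu^\top$. Then $T^{(1)}\odot ww^\top=(64/3,8/3)^\top\mu'^\top$, which gives $\hat T^{(2)}=\mu\mu'^\top$. The transposed computation gives $T^{(2)}=\mu'\mu^\top$.

Thus $\hat T^{(k)}=\mu\mu'^\top$ and $T^{(k)}=\mu'\mu^\top$ for all $k\ge2$. These matrices are transposes of each other, so every AAE summand with $k\ge2$ is zero. The first column of $\hat T^{(k)}$ and the first row of $T^{(k)}$ have mass $2/3$, whereas their capacity is $1/3$. $\square$

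### B.3 Proof of Corollary 1

Apply Theorem 1 to $\tilde g(T)=g(T)-2\sum_{ij}T_{ij}$, which satisfies (2) with constant $3$. Suppose that $T\in\mathcal T$ has gap at most $\delta'$ for $\tilde g$. Put $r=1-\|T\|_1$ and

$$T'=T+(\mu-T1_n)(\nu-T^\top1_m)^\top/r ,$$

with $T'=T$ if $r=0$. Then $T'$ has marginals $\mu,\nu$, $T'\ge T$, and $\|T'-T\|_1=r$.

All entries of $\nabla\tilde g(T)$ are at most $-1$, so $r\le\langle\nabla\tilde g(T),T-T'\rangle\le\delta'$. Every coupling $Y$ of $\mu$ and $\nu$ satisfies $\langle\nabla g(T),T-Y\rangle\le\delta'-2r$. By (14),

$$\langle\nabla g(T'),T'-Y\rangle\le\delta'+r\le2\delta' .$$

This transfers part (i). In part (ii), the completed matrices differ from $T^{[s]}$ by at most the certificate of stage $s$. They therefore have the same limit and the same form of rate, and a constant shift of the stage index restores the tolerance $2^{-s}$. $\square$

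### B.4 Proof of Corollary 2

Run (4) and (5) with $b=N$ and $J=1$. After computing $Y_j$, draw $\beta=\lceil16\log(2mn)/(N\delta^2)\rceil$ conditionally independent samples. Each sample is a coordinate matrix, chosen with probability equal to the corresponding entry of $Y_j$, or is zero with the remaining probability. Let $\tilde Y_j$ be their mean, and use

$$G_k=\nabla g\Big(\sum_{j=1}^{k-1}\omega_{k-j}\tilde Y_j\Big).$$

For (1), $HV=\alpha\big[A_1(V\odot C_\epsilon)A_2+C_\epsilon\odot(A_1^\top VA_2^\top)\big]$. Applying $H$ to a coordinate matrix therefore takes $O(mn)$ operations. The linear recursion (5) then maintains $G_k$ at cost $O(\beta mn)$ per iteration, and the total is $O(mn\log(2mn)\delta^{-3})$.

Each entry of $d_k$ is a sum of martingale differences, $\beta$ for each $j<k$, and each of these has conditional range of length at most $2\omega_{k-j}/\beta$. By Hoeffding's lemma and (6), the entry is sub-Gaussian with variance proxy $\sum_r\omega_r^2/\beta\le1/(2N\beta)$. Hence

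$$\mathbb E\|d_k\|_\infty\le\sqrt{\log(2mn)/(N\beta)}\le\delta/4 ,$$

and so $\mathbb E\mathcal E\le K\delta/2$. Lemma 3 gives $\mathbb E\operatorname{Gap}(T_{k^*})\le\delta$ for a uniformly random $k^*$. $\square$

## C Accumulated Error of the Learned Gradients

We analyze one pass of Algorithm 1, so $J\ge3$. Let $e_k=\nabla g(Z_k)-\hat G_k$. Since $\nabla g$ is affine,

$$F_t=\frac1b\sum_{k\in B_t}e_k,\qquad d_k=e_k-F_{t-1}\quad(k\in B_t).$$

Let $\Sigma$ be the sum of $\|y_k-a_t\|_2^2$ over all $1\le t\le K/b$ and $k\in B_t\cup B_{t+1}$ with $k\le K$. By Jensen's inequality, each term is at most $\frac1b\sum_{j\in B_{t-1}}\|y_k-y_j\|_2^2$. Every pair $(k,j)$ occurs at most once and has $0<k-j<3b$. Comparing with level $\ell=2$ of $\mathcal M$ gives

$$\sum_k\|v_k\|_2^2\le\Sigma\le16b\,\mathcal M .\tag{16}$$

We also write

$$\mathcal R=\sum_t\sum_{k\in B_t}\|(H_{a_t}-M_t)S_k\|_2^2,\qquad\mathcal Q=\sum_t\sum_{k\in B_t}\|a_t\odot e_k\|_2^2 .$$

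**Lemma 5** (Prediction error). *For all $k$, $\|S_k\|_2\le\zeta$ and $\|e_k\|_\infty\le2\zeta$. Moreover $\mathcal Q\le2\mathcal R+\frac92\zeta^2\Sigma$.*

*Proof.* Let $k\in B_t$. The checkpoint rule ensures that $\sum_{j=\tau}^{k-1}\|v_j\|_2^2\le\kappa$. By Cauchy–Schwarz, $\sum_{j=\tau}^{k-1}\|v_j\|_2\le\sqrt{b\kappa}=\zeta N$. Also $\|Y_j-a_t^2\|_1\le\|y_j+a_t\|_2\|v_j\|_2\le2\|v_j\|_2$. With (6), these give

$$\|S_k\|_2\le\zeta,\qquad\|Z_k-Z_k^\circ\|_1\le\zeta .$$

So the entries of $H(Z_k-Z_k^\circ)$ lie in $[-\zeta,\zeta]$. It follows that $\|e_k\|_\infty\le2\zeta$, and that the clipping in (7) does not increase the error in any entry.

Put $R_k=Z_k-Z_k^\circ-a_t\odot S_k$. Since $\|a_t\|_2\le1$,

$$\|a_t\odot e_k\|_2\le\|a_t\odot H(Z_k-Z_k^\circ)-M_tS_k\|_2\le\|(H_{a_t}-M_t)S_k\|_2+\|R_k\|_1 .\tag{17}$$

Let $O_k$ be the set of indices $j\in[\tau,k-1]$ omitted from $S_k$. From $Y_j-a_t^2=2a_t\odot v_j+v_j^2$ we get

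$$\|R_k\|_1\le\frac1{2N}\sum_{j=\tau}^{k-1}\|v_j\|_2^2+\frac1N\sum_{j\in O_k}\|v_j\|_2 .$$

Let $\Sigma_t=\sum_{j\in B_t}\|v_j\|_2^2$. The squares of the first term sum over $k\in B_t$ to at most $b\kappa\Sigma_t/(4N^2)=\zeta^2\Sigma_t/4$. Each $O_k$ has at most $p-1\le\zeta N$ elements, and each $j$ belongs to at most $p-1$ of these sets. So the squares of the second term sum to at most $\zeta^2\Sigma_t$. Hence $\sum_k\|R_k\|_1^2\le\frac94\zeta^2\Sigma$. Squaring and summing (17) finishes the proof. $\square$

**Lemma 6** (Learning a moving Hessian). *We have $\mathbb E\mathcal R\le bJ\zeta^2\,(K/N+8\,\mathbb E\mathcal M)$.*

*Proof.* Fix a realization of the pass. For a dyadic interval $I$, let $a_I$ be the mean of $a_t$ over $t\in I$. Set $\Theta_I=H_{a_I}$ if $I$ has the top level $J-1$. Otherwise set $\Theta_I=H_{a_I}-H_{a_{I'}}$, where $I'$ is the parent of $I$. By telescoping,

$$H_{a_t}=\sum_{I\ni t}\Theta_I .$$

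The entries of $H$ lie in $[-1,1]$. For $\|a\|_2,\|a'\|_2\le1$ this gives

$$\|H_a\|_F\le1,\qquad\|H_a-H_{a'}\|_F\le\|a\otimes a-a'\otimes a'\|_F\le2\|a-a'\|_2 .$$

If $I'$ has level $\ell\ge1$, then $a_{I'}$ is the mean of $y_j$ over a set $\mathcal J$ of $N_\ell$ consecutive indices, and its two children correspond to the halves of $\mathcal J$. By Jensen's inequality,

$$\sum_{I\text{ child of }I'}\|a_I-a_{I'}\|_2^2\le\frac2{N_\ell}\sum_{j\in\mathcal J}\|y_j-a_{I'}\|_2^2=\frac2{N_\ell^2}\sum_{\substack{j,k\in\mathcal J\\j<k}}\|y_k-y_j\|_2^2 .$$

The sets $\mathcal J$ of one level are disjoint, and pairs with $k\le0$ contribute nothing. There are $K/N$ intervals of top level. Therefore

$$\sum_I\|\Theta_I\|_F^2\le K/N+8\mathcal M .\tag{18}$$

By (8), $M_t=\sum_{I\ni t}M^I_t$, where

$$M^I_t=\frac1{J\zeta^2}\sum_{t'\in I,\ t'<t}E_{t'}\otimes S_{k_{t'}} .$$

Let $\Psi_t=\sum_I\|\Theta_I-M_t^I\|_F^2$. Exactly $J$ intervals contain $t$, and $\sum_{I\ni t}(\Theta_I-M^I_t)S_{k_t}=E_t$. Using $\|S_{k_t}\|_2\le\zeta$, we find

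$$\Psi_{t+1}-\Psi_t=-\frac{2\|E_t\|_2^2}{J\zeta^2}+\frac{J\|E_t\|_2^2\|S_{k_t}\|_2^2}{J^2\zeta^4}\le-\frac{\|E_t\|_2^2}{J\zeta^2}.$$

With (18), this gives $\sum_t\|E_t\|_2^2\le J\zeta^2(K/N+8\mathcal M)$. The bound holds for every realization, so it does not matter that the $\Theta_I$ depend on later iterates.

Finally, $a_t$, $M_t$ and all $S_k$ with $k\in B_t$ are determined by $k_1,\dots,k_{t-1}$. The index $k_t$ is uniform on $B_t$ and independent of these. Hence $\mathbb E\mathcal R=b\,\mathbb E\sum_t\|E_t\|_2^2$. $\square$

**Theorem 2** (Accumulated gradient error). *One pass of Algorithm 1 satisfies*

$$\mathbb E\mathcal E\le\frac{\mathbb E\mathcal M}{60J}+\frac{2K}N .$$

*Proof.* We first bound $\bar d_k$. For $k\in B_t$, the corrections cancel the errors of earlier blocks:

$$\sum_{j=1}^kd_j=(tb-k)F_{t-1}+\sum_{j\in B_t,\ j\le k}e_j .$$

By Lemma 5, these partial sums have $\|\cdot\|_\infty$ norm at most $2b\zeta$. Summation by parts gives $\|\bar d_k\|_\infty\le4\rho b\zeta\le1/N$. These terms contribute at most $K/N$ to $\mathcal E$.

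Next let $t_*=K/b$. Since $\sum_{k\in B_t}e_k=bF_t$,

$$\sum_k\langle d_k,Y_k\rangle=\sum_{t\le t_*}\sum_{k\in B_t}\langle e_k,Y_k-a_t^2\rangle-\sum_{t<t_*}\sum_{k\in B_{t+1}}\langle F_t,Y_k-a_t^2\rangle+b\langle F_{t_*},a_{t_*}^2\rangle .$$

The last term is at most $2b\zeta$. For the others, write $w=y_k-a_t$, so that $Y_k-a_t^2=2a_t\odot w+w^2$. Any matrix $e$ with $\|e\|_\infty\le2\zeta$ satisfies

$$|\langle e,Y_k-a_t^2\rangle|\le2\|a_t\odot e\|_2\|w\|_2+2\zeta\|w\|_2^2\le\frac{\|a_t\odot e\|_2^2}{2\zeta\sqrt J}+4\zeta\sqrt J\,\|w\|_2^2 .$$

Apply this with $e=e_k$ and with $e=F_t$. Jensen's inequality gives $b\|a_t\odot F_t\|_2^2\le\sum_{k\in B_t}\|a_t\odot e_k\|_2^2$. Therefore

$$\sum_k\langle d_k,Y_k\rangle\le\frac{\mathcal Q}{\zeta\sqrt J}+4\zeta\sqrt J\,\Sigma+2b\zeta .$$

Taking expectations and using Lemmas 5 and 6 together with (16),

$$\mathbb E\sum_k\langle d_k,Y_k\rangle\le b\zeta\sqrt J\,\Big(\frac{2K}N+(16+72+64)\,\mathbb E\mathcal M\Big)+2b\zeta .$$

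Now $b\zeta\sqrt J=10^{-4}/J$, $152\cdot10^{-4}<1/60$ and $K\ge N$. The right side is thus at most $\mathbb E\mathcal M/(60J)+K/N$. Adding the contribution of the terms $\|\bar d_k\|_\infty$ proves the theorem. $\square$
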